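# Every regular model admits an asymptotically unbiased prior after an arbitrarily small reparametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior that removes the $O(n^{-1})$ bias of the posterior mean exists only if the parametrization satisfies an integrability condition. We ask whether a model can fail this condition in all of its parametrizations, and show that on a convex parameter space it cannot. In any dimension, some smooth global reparametrization admits such a prior, and it can be chosen within any prescribed pointwise tolerance of the original parameter. The same holds for moment matching priors and for penalized likelihoods whose gradient is Firth's adjusted score. The change of parameter can be made small in every modulus of continuity weaker than Lipschitz, but not in the Lipschitz sense. We also characterize the smooth limits of the resulting priors and mean square distortions, and find that every smooth positive prior occurs as a limit.

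## 1. Introduction

### 1.1. Background

Hartigan (1965) studied priors under which the Bayes estimator has no bias of order $n^{-1}$. For squared error loss, these asymptotically unbiased priors solve $p$ differential equations in one unknown function, where $p$ is the dimension of the parameter. Sakai, Matsuda and Kubokawa (2024) derived the equations beyond the i.i.d. case and gave the integrability condition for their solvability. They showed that the condition fails for the shape and scale of the gamma distribution. Related priors are studied by Miyata and Yanagimoto (2024). Obstructions of the same kind arise for moment matching priors (Ghosh and Liu, 2011), and for writing the adjusted score of Firth (1993) as the gradient of a penalized likelihood (Kosmidis and Firth, 2009).

Two ways around such obstructions are known. Hirose and Mano (2020) treat one scalar estimand at a time, which leaves a single equation for the penalty. Yano (2026) keeps the whole parameter and replaces the posterior by the invariant measure of a diffusion, which need not come from any prior.

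### 1.2. Motivation and contributions

Sakai et al. (2024) stress that the prior depends on the parametrization. So does its existence: the gamma model, like any regular exponential family, has an asymptotically unbiased prior for its mean parameter. This raises two questions. Does every model have some parametrization that admits such a prior? If so, how far must one move from the parameter of interest?

Classical geometry gives partial answers to the first question. Jeffreys' prior is asymptotically unbiased for harmonic coordinates of the Fisher metric. These exist locally (DeTurck and Kazdan, 1981), and for $p=2$ the uniformization theorem provides global ones. For $p\ge3$, harmonic maps need not be invertible, and their Jacobians can change sign (Briane, Milton and Nesi, 2004). We know of no general global answer for $p\ge3$, and of no answer to the second question for any $p\ge2$.

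We prove three results.

1. A suitable global parametrization always exists, and it can be taken arbitrarily close to the given one (Theorem 1). The same theorem covers moment matching priors and Firth penalties.
2. Its derivative cannot be close to the identity near a point where integrability fails (Theorem 2). The notion of closeness in Theorem 1 is therefore sharp.
3. A linear equation and a matrix inequality describe exactly which smooth limiting priors and distortions occur together (Theorem 3).

The proof draws on two other fields. The equation for the new parameter is a conductivity equation, with the prior as a scalar conductivity. Briane, Milton and Treibergs (2014) study which fields solve such an equation; they obtain a scalar conductivity for one potential, and a matrix conductivity for $p$ potentials. That oscillating scalar conductivities imitate matrix ones goes back to Marino and Spagnolo (1969), and Briane et al. (2004) showed that laminated media have positive Jacobians. We organize the layers as in Nash's (1954) construction of $C^1$ isometric embeddings. The additional work is to obtain an exact, smooth and globally invertible solution on a noncompact space, with no assumption on the Fisher information near the boundary.

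## 2. Main results

All proofs are in Appendix A.

### 2.1. Unbiased priors and harmonic pairs

**Assumption 1.** The parameter space $\Theta\subset\mathbb R^p$ is open and convex, with $p\ge2$. The Fisher information $I(\theta)$ is positive definite and smooth, meaning $C^\infty$.

Write $G=I^{-1}=(I^{rs})$ and $\partial_r=\partial/\partial\theta_r$. A positive, possibly improper, prior $\pi$ is *asymptotically unbiased* for $\theta$ if

$$
\partial_t\log\pi=\phi_t,\qquad \phi_t=\sum_{r,s}I^{rs}\,\partial_sI_{tr}\qquad(t=1,\dots,p).\tag{1}
$$

Under the usual conditions on remainders, the posterior mean in an i.i.d. model has bias $n^{-1}G(\nabla\log\pi-\phi)+o(n^{-1})$ (Sakai et al., 2024, Appendix B). Our results concern equation (1), so they also cover the non-i.i.d. models whose condition reduces to (1) with $I$ the limiting information.

To describe the two related problems, consider a regular i.i.d. model with log density $\ell$. We assume that the following expectations are smooth:

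$$
\bar J_t=\sum_{r,s}I^{rs}\,\mathbb E(\partial_t\partial_r\ell\;\partial_s\ell),\quad
\bar K_t=\sum_{r,s}I^{rs}\,\mathbb E(\partial_t\partial_r\partial_s\ell),\quad
T_t=\sum_{r,s}I^{rs}\,\mathbb E(\partial_t\ell\;\partial_r\ell\;\partial_s\ell).
$$

A *moment matching prior* solves $\nabla\log\pi^M=-\bar K/2$. A *Firth penalty* is a function $P$ with $\nabla P=-\bar J-\bar K/2$. Adding it to the log-likelihood produces Firth's adjusted score.

One operator covers all three problems. Fix a smooth map $\tau:\Theta\to\mathbb R^p$. For a smooth symmetric matrix field $M$, set

$$
L_Mf=\operatorname{div}(M\nabla f)+\tau^{\mathrm T}M\nabla f,
$$

acting componentwise on vector-valued maps. A *reparametrization* is a smooth diffeomorphism $u$ of $\Theta$ onto an open subset of $\mathbb R^p$, and $Du=(\partial_su_r)_{r,s}$ is its Jacobian matrix. We write $\mathrm{id}$ for the identity map and $\mathbf 1$ for the identity matrix.

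We call $(u,\rho)$ a *harmonic pair* if $u$ is a reparametrization, $\rho$ is smooth and positive, and $L_{\rho G}u=0$. We call $M$ *conserved* if $L_M\mathrm{id}=0$, that is, if $\operatorname{div}M+M\tau=0$.

**Lemma 1.** *The parameter $u(\theta)$ has an asymptotically unbiased prior if and only if $u$ belongs to a harmonic pair $(u,\rho)$ with $\tau=0$. The prior is then $\rho(\theta)\,d\theta$. The same equivalence holds for moment matching priors with $\tau=T/2$, and for Firth penalties with $\tau=-T/2$.*

We claim no novelty for this reformulation; geometric forms of these conditions appear in Hirose and Mano (2020) and Yano (2026). For $u=\mathrm{id}$ the equation is $\nabla\log\rho=\phi-\tau$, which is solvable exactly when

$$
\partial_s(\phi_r-\tau_r)=\partial_r(\phi_s-\tau_s)\qquad(r,s=1,\dots,p).\tag{2}
$$

This is the integrability condition of Sakai et al. (2024, Theorem 2). From now on Assumption 1 is in force and $\tau$ is arbitrary.

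### 2.2. Existence after a small reparametrization

**Theorem 1.** *Let $\delta:\Theta\to(0,\infty)$ be continuous. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $x/\omega(x)\to0$ as $x\to0$. Then there is a harmonic pair $(u,\rho)$ such that $u$ maps $\Theta$ onto itself and $v=u-\mathrm{id}$ satisfies*

$$
|v(\theta)|\le\delta(\theta),\qquad |v(\theta)-v(\theta')|\le\omega(|\theta-\theta'|)\qquad(\theta\ne\theta').\tag{3}
$$

The tolerance $\delta$ may tend to zero arbitrarily fast at the boundary and at infinity. Taking $\omega(x)=cx^\alpha$ makes any Hölder seminorm of exponent $\alpha<1$ as small as desired.

**Corollary 1.** *Every model satisfying Assumption 1 has a global parametrization that obeys (3) and admits an asymptotically unbiased prior. A regular i.i.d. model also has such a parametrization admitting a moment matching prior, and one admitting a Firth penalty.*

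Theorem 1 follows from a more precise statement, which also controls the prior. Inequalities between symmetric matrices refer to the positive semidefinite order.

**Proposition 1.** *Let $E$ and $A$ be conserved fields, with $E$ diagonal and positive definite. Let $\rho_0$ be a smooth function such that*

$$
E\le A\le\rho_0G-E,
$$

*and let $\kappa(\theta)$ be the largest eigenvalue of $\rho_0GA^{-1}$. Let $\delta,\omega$ be as in Theorem 1, let $\gamma>0$, and let $\mathcal F\subset C_c(\Theta)$ be finite. Then there is a harmonic pair satisfying the conclusions of Theorem 1 and*

$$
(4\kappa)^{-N}\rho_0\le\rho\le(4\kappa)^N\rho_0,\tag{4}
$$

$$
\Big|\int\zeta\,(\rho-\rho_0)\,d\theta\Big|+\Big\|\int\zeta\,(\rho G\,Du^{\mathrm T}-A)\,d\theta\Big\|\le\gamma\qquad(\zeta\in\mathcal F),\tag{5}
$$

*where $N$ depends only on $p$.*

A field $E$ of this kind always exists, and one may then take $A=E$ and $\rho_0=2\operatorname{tr}(IE)$. The bound (4) does not involve $\delta$ or $\omega$, so posterior propriety can be checked for all tolerances at once (Example 2).

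### 2.3. Rigidity and the possible limits

Theorem 1 does not extend to $\omega(x)=cx$ with small $c$, whatever the prior.

**Theorem 2.** *Suppose that (2) fails at $\theta_0$. For every open ball $B$ centred at $\theta_0$ with closure in $\Theta$, there is $c>0$ such that every harmonic pair $(u,\rho)$ satisfies $\sup_B\|Du-\mathbf 1\|\ge c$.*

We measure this unavoidable distortion by

$$
Q_u=(Du-\mathbf 1)\,G\,(Du-\mathbf 1)^{\mathrm T},
$$

which is the Cramér–Rao bound for estimating the difference $u(\theta)-\theta$. We write $\rightharpoonup$ for vague convergence, that is, convergence of integrals against every function in $C_c(\Theta)$.

**Theorem 3.** *Let $\rho_0$ be smooth and positive, and let $Q$ be a smooth symmetric matrix field. The following are equivalent.*

*(i) There are harmonic pairs $(u_k,\rho_k)$ such that $u_k\to\mathrm{id}$ locally uniformly, $\rho_k\rightharpoonup\rho_0$ and $\rho_kQ_{u_k}\rightharpoonup\rho_0Q$.*

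*(ii) $0\le Q\le G$, and $\rho_0(G-Q)$ is conserved.*

For $\tau=0$, the posterior mean of $\theta$ under $\rho_0$ has leading bias $n^{-1}\rho_0^{-1}\operatorname{div}(\rho_0G)$. Condition (ii) says that this bias equals $n^{-1}\rho_0^{-1}\operatorname{div}(\rho_0Q)$, so the distortion must account for it exactly. In particular, $Q=0$ is possible only if $\rho_0$ is already asymptotically unbiased. At the other extreme, $Q=G$ satisfies (ii) for every $\rho_0$.

**Corollary 2.** *Every smooth positive prior is a vague limit of priors $\pi_k$ that are asymptotically unbiased for global parameters $u_k(\theta)$, where $u_k\to\mathrm{id}$ locally uniformly.*

**Remark 1.** Each pair is fixed as $n\to\infty$, and the estimand is $u(\theta)$. We do not claim that the $o(n^{-1})$ remainder in the bias is uniform in $\delta$, and we do not propose these priors for small samples. When (2) fails they must oscillate, in the sense that $\rho_k$ cannot converge to $\rho_0$ locally uniformly in Theorem 3. The statistical conclusion is that the existence of an asymptotically unbiased prior places no restriction on the model, or on the values of the estimand at any finite precision. It restricts only the derivatives of the estimand. We do not know whether, for $p\ge3$, every prescribed prior is itself asymptotically unbiased for some global parametrization.

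## 3. Examples

**Example 1 (A single layer).** Consider $N_p(\theta,\mathbf 1)$ with $\tau=0$. For $|b|<1$, put $\lambda=(1-b^2)^{-1/2}$ and

$$
\pi_\varepsilon(\theta)=\frac1{\lambda\{1+b\cos(\theta_1/\varepsilon)\}},\qquad
u_\varepsilon(\theta)=\big(\theta_1+\varepsilon b\sin(\theta_1/\varepsilon),\ \theta_2,\dots,\theta_p\big).
$$

This is a harmonic pair. As $\varepsilon\to0$, we have $\pi_\varepsilon\rightharpoonup1$ and $\pi_\varepsilon G\,Du_\varepsilon^{\mathrm T}\rightharpoonup\operatorname{diag}(\lambda^{-1},1,\dots,1)$. In Hartigan's equation, the oscillating prior thus acts like the flat prior of a model with $\lambda$ times as much information about $\theta_1$. The general proof uses layers in many directions, so that the model imitates a more informative one in which $\theta$ does have an asymptotically unbiased prior.

**Example 2 (Gamma shape and scale).** Let $\theta=(\alpha,\beta)$, let $\Lambda=\Lambda(\alpha)$ be the trigamma function, and take $\tau=0$. As computed by Sakai et al. (2024),

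$$
I=\begin{pmatrix}\Lambda&\beta^{-1}\\ \beta^{-1}&\alpha\beta^{-2}\end{pmatrix},\qquad
\phi=\frac1{\alpha\Lambda-1}\begin{pmatrix}\alpha\Lambda'-\Lambda\\ -2\alpha\Lambda/\beta\end{pmatrix}.
$$

We have $\alpha\Lambda=\int_0^\infty e^{-x}h(x/\alpha)\,dx$ with $h(x)=x/(1-e^{-x})$ and $h'>0$. Hence $(\alpha\Lambda)'<0$ and (2) fails at every point, so Theorem 2 applies on every ball.

Nevertheless, for any $c>0$, Theorem 1 with $\delta=c\min(\alpha,\beta)$ gives a parameter that has an asymptotically unbiased prior $\pi$. Its components differ from the shape and the scale by a relative error of at most $c$ on the whole quadrant.

The prior can be chosen so that the posterior mean exists. In Proposition 1, take $A=E=\operatorname{diag}(\beta^{-2},1)$ and $\rho_0=2(\Lambda+\alpha)\beta^{-2}$. Then $\kappa\le2(\Lambda+\alpha)^2/(\alpha\Lambda-1)$. Since $(2\alpha)^{-1}\le\alpha\Lambda-1\le\alpha^{-1}$, (4) gives

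$$
\pi(\alpha,\beta)\le C\beta^{-2}(\alpha+\alpha^{-1})^m
$$

with $C$ and $m$ independent of $c$. For $l=0,1$, the integral over $\beta$ of the likelihood times $\beta^{l-2}$ is proportional to

$$
\Gamma(n\alpha+1-l)\,\Gamma(\alpha)^{-n}\Big(\prod_ix_i\Big)^{\alpha}\Big(\sum_ix_i\Big)^{-n\alpha}.
$$

This is $O(\alpha^{n-1})$ as $\alpha\to0$. Unless all observations coincide, it decays exponentially as $\alpha\to\infty$, by Stirling's formula and the arithmetic–geometric mean inequality. For $n>m$, the posterior is therefore almost surely proper, and $u(\theta)$ has a finite posterior mean.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Differentiating $IG=\mathbf 1$ gives $\phi=-I\operatorname{div}G$. Hence

$$
\operatorname{div}(\rho G)+\rho G\tau=G\{\nabla\rho-(\phi-\tau)\rho\},\tag{A.1}
$$

and $\rho G$ is conserved if and only if $\nabla\log\rho=\phi-\tau$.

Differentiating $I_{rs}=-\mathbb E(\partial_r\partial_s\ell)$ gives $\phi=-\bar J-\bar K$. Differentiating $I_{rs}=\mathbb E(\partial_r\ell\,\partial_s\ell)$ gives $\nabla\log\det I=2\bar J+T$. The moment matching and Firth equations are therefore equivalent, respectively, to

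$$
\nabla\log\{(\pi^M)^2(\det I)^{-1/2}\}=\phi-T/2,\qquad
\nabla\log\{e^{2P}(\det I)^{1/2}\}=\phi+T/2 .
$$

This proves the lemma for $u=\mathrm{id}$.

For general $u$, define fields on $u(\Theta)$ by

$$
\tilde M\circ u=\frac{Du\,M\,Du^{\mathrm T}}{|\det Du|},\qquad\tilde\tau\circ u=(Du^{\mathrm T})^{-1}\tau,\tag{A.2}
$$

and let $\tilde L$ be the operator built from $\tilde\tau$. A change of variables in $\int(\nabla\zeta-\zeta\tau)^{\mathrm T}M\nabla(f\circ u)\,d\theta$, for $\zeta\in C_c^\infty(\Theta)$, shows that

$$
L_M(f\circ u)=|\det Du|\,(\tilde L_{\tilde M}f)\circ u.\tag{A.3}
$$

The product of a density and the inverse information transforms like $M$ in (A.2), and $T$ transforms like $\tau$. Taking $f=\mathrm{id}$ in (A.3) reduces the claim to the case already proved, applied in the new parametrization. ∎

### A.2. Preliminaries

Call a diffeomorphism of $\Theta$ *compactly supported* if it is the identity outside a compact subset of $\Theta$. Its Jacobian determinant is then positive. We use the following fact twice: a proper local diffeomorphism $\Theta\to\Theta$ is a covering map, and hence a diffeomorphism because $\Theta$ is simply connected.

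For each $r$, there is a smooth map $\sigma_r:\Theta\to\Theta$ that selects a base point on every line parallel to the $r$th axis. More precisely, $\sigma_r$ changes only the $r$th coordinate and does not depend on $\theta_r$. Locally in the other coordinates a constant value will do, and convexity lets us combine these values by a partition of unity.

Let $E_r$ solve $\partial_rE_r+\tau_rE_r=0$ with $E_r\circ\sigma_r=1$. Then $E=\operatorname{diag}(E_1,\dots,E_p)$ is positive definite and conserved. In Sections A.3 and A.4, $E$ is any diagonal field with these two properties.

The next lemma is a standard form of the decomposition of Nash (1954).

**Lemma A.1.** *Let $D$ be a smooth positive definite field and let $\psi\in C_c^\infty(\Theta)$. Then $\psi^2D=\sum_{l=1}^ma_l^2\xi_l\xi_l^{\mathrm T}$, where the $\xi_l$ are constant nonzero vectors and the $a_l$ are smooth and supported in $\operatorname{supp}\psi$. At each point, at most $d(d+1)$ of the $a_l$ are nonzero, where $d=p(p+1)/2$.*

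*Proof.* The symmetric matrices have a basis of the form $\xi_1\xi_1^{\mathrm T},\dots,\xi_d\xi_d^{\mathrm T}$, and its sum is positive definite. By congruence, every positive definite matrix is the sum of such a basis. Nearby matrices have positive coordinates in that basis.

These neighbourhoods cover the $d$-dimensional cone of positive definite matrices. Refine them to a locally finite cover of multiplicity at most $d+1$, and take subordinate smooth functions whose squares sum to one. Multiply each function by the square roots of the corresponding coordinates, evaluate at $D(\theta)$, and multiply by $\psi$. Only finitely many terms remain, since $D(\operatorname{supp}\psi)$ is compact. ∎

### A.3. Removing one rank-one term

Let $H$ be a smooth positive definite field and $\rho$ a smooth positive function. Let $a\in C_c^\infty(\Theta)$ and $\xi\ne0$. Suppose that a compactly supported diffeomorphism $u$ satisfies

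$$
L_Mu=0,\qquad M=\rho\,(H+a^2\xi\xi^{\mathrm T})^{-1}.
$$

We trade the term $a^2\xi\xi^{\mathrm T}$ for an oscillation of $\rho$. Define the smooth functions

$$
q=\xi^{\mathrm T}H^{-1}\xi,\qquad\lambda=1+a^2q,\qquad b=\frac{a\sqrt{q(\lambda+1)}}{\lambda},\qquad w(\theta,y)=\frac1{\lambda(1+b\cos y)}.
$$

Then $1-b^2=\lambda^{-2}$. With $\langle\cdot\rangle$ denoting the average over a period in $y$, it follows that

$$
\langle w\rangle=1,\qquad\langle wb\cos y\rangle=\lambda^{-1}-1,\qquad(2\lambda)^{-1}\le w\le2\lambda.\tag{A.4}
$$

Put $\rho_\varepsilon(\theta)=\rho(\theta)\,w(\theta,\xi^{\mathrm T}\theta/\varepsilon)$ and $M_\varepsilon=\rho_\varepsilon H^{-1}$. Where $a=0$, we have $\rho_\varepsilon=\rho$ and $M_\varepsilon=M$. Constants in this section may depend on everything except $\varepsilon$.

**Lemma A.2.** *Let $U$ be a smooth bounded domain with $\bar U\subset\Theta$. There are smooth maps $v_\varepsilon:U\to\mathbb R^p$ with $L_{M_\varepsilon}v_\varepsilon=0$ such that, uniformly on compact subsets of $U$,*

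$$
v_\varepsilon=u+O(\varepsilon),\qquad
Dv_\varepsilon=Du\Big\{\mathbf 1+\frac bq\cos\Big(\frac{\xi^{\mathrm T}\theta}\varepsilon\Big)H^{-1}\xi\xi^{\mathrm T}\Big\}+O(\varepsilon).\tag{A.5}
$$

*Proof.* We use a two-scale expansion (Bensoussan, Lions and Papanicolaou, 1978), carried far enough to control the gradient uniformly. Let $\mathcal M=\rho wH^{-1}$. On functions $F(\theta,y)$ that are $2\pi$-periodic in $y$ and evaluated at $y=\xi^{\mathrm T}\theta/\varepsilon$, the operator $L_{M_\varepsilon}$ acts as $\varepsilon^{-2}P_0+\varepsilon^{-1}P_1+P_2$, where

$$
\begin{aligned}
P_0F&=\partial_y(\xi^{\mathrm T}\mathcal M\xi\,\partial_yF),\\
P_1F&=\partial_y(\xi^{\mathrm T}\mathcal M\nabla F)+(\nabla+\tau)\cdot(\mathcal M\xi\,\partial_yF),\\
P_2F&=(\nabla+\tau)\cdot(\mathcal M\nabla F),
\end{aligned}
$$

and $\nabla$ acts on $\theta$ only. Two integrations in $y$ show that $P_0F=g$ has a smooth periodic solution whenever $g$ is smooth and periodic with $\langle g\rangle=0$.

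For $f=f(\theta)$, let $\chi f=q^{-1}b\sin y\;\xi^{\mathrm T}H^{-1}\nabla f$ and $\Phi=\mathcal M(\nabla f+\xi\,\partial_y\chi f)$. Then $\xi^{\mathrm T}\Phi=\lambda^{-1}\rho\,\xi^{\mathrm T}H^{-1}\nabla f$ does not depend on $y$. By (A.4) and the Sherman–Morrison formula,

$$
\langle\Phi\rangle=\rho\,(H^{-1}-\lambda^{-1}a^2H^{-1}\xi\xi^{\mathrm T}H^{-1})\nabla f=M\nabla f.\tag{A.6}
$$

These two facts give

$$
P_0\chi f+P_1f=0,\qquad\langle P_1\chi f+P_2f\rangle=L_Mf.\tag{A.7}
$$

Now let $f$ be a component of $u$. Since $L_Mf=0$, there is $g$ with $P_0g=-P_1\chi f-P_2f$. Let $z\in C^\infty(\bar U)$ solve

$$
L_Mz=-\langle P_1g+P_2\chi f\rangle\ \text{ in }U,\qquad z=0\ \text{ on }\partial U.
$$

This problem is solvable because $L_M$ has no zeroth-order term (Gilbarg and Trudinger, 2001, Theorems 6.14 and 6.19). Put $f_1=\chi f+z$ and $f_2=g+\chi z$. By (A.7), applied to $f$ and to $z$,

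$$
P_0f_1+P_1f=0,\qquad P_0f_2+P_1f_1+P_2f=0,\qquad\langle P_1f_2+P_2f_1\rangle=0.
$$

Choose $f_3$ with $P_0f_3=-P_1f_2-P_2f_1$. Then $V_\varepsilon=f+\varepsilon f_1+\varepsilon^2f_2+\varepsilon^3f_3$ satisfies $L_{M_\varepsilon}V_\varepsilon=O(\varepsilon^2)$ uniformly on $\bar U$.

Let $R_\varepsilon$ solve $L_{M_\varepsilon}R_\varepsilon=-L_{M_\varepsilon}V_\varepsilon$ in $U$ with zero boundary values. The matrices $M_\varepsilon$ are bounded and elliptic uniformly in $\varepsilon$. The maximum estimate for divergence form equations, whose constant involves no derivatives of the coefficients, gives $\sup_U|R_\varepsilon|=O(\varepsilon^2)$ (Gilbarg and Trudinger, 2001, Theorem 8.16).

For $\theta$ in a compact subset of $U$, consider $x\mapsto R_\varepsilon(\theta+\varepsilon x)$ on the unit ball. It solves a uniformly elliptic equation whose coefficients are bounded in $C^1$ and whose right-hand side is $O(\varepsilon^4)$. By the interior estimate (Gilbarg and Trudinger, 2001, Theorem 8.32), its gradient at the origin is $O(\varepsilon^2)$. Thus $\nabla R_\varepsilon=O(\varepsilon)$.

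Take $V_\varepsilon+R_\varepsilon$ as the corresponding component of $v_\varepsilon$. Its gradient is $\nabla f+\xi\,\partial_y\chi f+O(\varepsilon)$, which is (A.5). ∎

We next extend this solution to all of $\Theta$. The error caused by cutting it off is absorbed into the coefficient matrix, away from a prescribed compact set.

**Lemma A.3.** *Let $\mathcal K\subset\Theta$ be a compact set containing $\operatorname{supp}a$. For small $\varepsilon$, there are diffeomorphisms $u_\varepsilon$ of $\Theta$ and smooth symmetric fields $S_\varepsilon$ such that $L_{M_\varepsilon+S_\varepsilon}u_\varepsilon=0$ on $\Theta$, and the following hold.*

*(a) The difference $u_\varepsilon-u$ is supported in a compact set independent of $\varepsilon$, and $u_\varepsilon$ satisfies (A.5) uniformly on $\Theta$.*

*(b) $S_\varepsilon=0$ on $\mathcal K$, and $-C\varepsilon E\le S_\varepsilon\le C\varepsilon E$ on $\Theta$.*

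*(c) $\rho_\varepsilon\rightharpoonup\rho$ and $(M_\varepsilon+S_\varepsilon)Du_\varepsilon^{\mathrm T}\rightharpoonup M\,Du^{\mathrm T}$ as $\varepsilon\to0$.*

*Proof.* Let $\mathcal K_1\subset\Theta$ be a compact neighbourhood of $u(\mathcal K)$. Let $\mathcal K_2$ be the convex hull of $\mathcal K_1\cup\bigcup_r\sigma_r(\mathcal K_1)$, which is a compact subset of $\Theta$. Choose $\zeta\in C_c^\infty(\Theta)$ equal to one on an open set $O\supset u^{-1}(\mathcal K_2)$. Apply Lemma A.2 with $U\supset\operatorname{supp}\zeta$, and set

$$
u_\varepsilon=u+\zeta\,(v_\varepsilon-u).
$$

Since $\zeta b=b$, (a) holds. In particular,

$$
\det Du_\varepsilon=\{1+b\cos(\xi^{\mathrm T}\theta/\varepsilon)\}\det Du+O(\varepsilon).
$$

As $\sup|b|<1$, both $Du_\varepsilon$ and its inverse are bounded uniformly for small $\varepsilon$. For such $\varepsilon$, the map $u_\varepsilon$ sends $\Theta$ into $\Theta$ and is the identity outside a fixed compact set $Z\supset\operatorname{supp}\zeta$. It is therefore a diffeomorphism of $\Theta$, and $u_\varepsilon(Z)=Z$.

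The residual $g=L_{M_\varepsilon}u_\varepsilon$ is supported in the compact set $Y=\operatorname{supp}\zeta\setminus O$. Near $Y$ we have $a=0$, so by (A.5)

$$
g=(v_\varepsilon-u)L_M\zeta+2(Dv_\varepsilon-Du)M\nabla\zeta=O(\varepsilon).
$$

For small $\varepsilon$, we also have $u_\varepsilon(\mathcal K)\subset\mathcal K_1$ and $u_\varepsilon(Y)\cap\mathcal K_2=\emptyset$.

Pass to the coordinates $u_\varepsilon(\theta)$ by (A.2) and (A.3). There $\tilde L_{\tilde M_\varepsilon}\mathrm{id}=\tilde g$, where $\tilde g$ is $O(\varepsilon)$ and vanishes on $\mathcal K_2$ and outside $Z$. The difference $\tilde\tau-\tau$ is uniformly bounded and vanishes outside $Z$. Solve the linear ordinary differential equations

$$
\partial_rh_r+(\tilde\tau_r-\tau_r)h_r=-\tilde g_r/E_r,\qquad h_r\circ\sigma_r=0\qquad(r=1,\dots,p).
$$

Their coefficients and right-hand sides are supported in the bounded set $Z$, so $h_r=O(\varepsilon)$ uniformly on $\Theta$. Moreover $h_r=0$ on $\mathcal K_1$, because the segment joining a point of $\mathcal K_1$ to its base point lies in $\mathcal K_2$.

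Put $\tilde S=\operatorname{diag}(E_1h_1,\dots,E_ph_p)$. Since $\partial_rE_r=-\tau_rE_r$, we have $\tilde L_{\tilde S}\mathrm{id}=-\tilde g$. Let $S_\varepsilon$ be the field whose transform (A.2) is $\tilde S$. By (A.3), $L_{M_\varepsilon+S_\varepsilon}u_\varepsilon=0$.

The field $S_\varepsilon$ vanishes on $\mathcal K$ and equals $\tilde S$ outside $Z$. On $Z$ it is $O(\varepsilon)$, while $E$ is bounded below there. This proves (b). Finally, (c) follows from (a), (b), (A.4) and (A.6), since $F(\theta,\xi^{\mathrm T}\theta/\varepsilon)\rightharpoonup\langle F\rangle$ for smooth periodic $F$. ∎

### A.4. Proofs of Proposition 1 and Theorem 1

We may assume that $\delta(\theta)\le\min\{1,\operatorname{dist}(\theta,\partial\Theta)/2\}$. For a symmetric field $S$ with $-E/2\le S\le E/2$, put

$$
I_S=\rho_0(A+S)^{-1}.
$$

Since $A/2\le A+S<\rho_0G$, we have

$$
I<I_S\le2\kappa I.\tag{A.8}
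$$

Using a smooth exhaustion function, choose $\psi_1,\psi_2,\ldots\in C_c^\infty(\Theta)$ with $\sum_j\psi_j^2=1$, whose supports are locally finite and cover each point at most twice. Let $\mathcal K^j=\bigcup_{i\le j}\operatorname{supp}\psi_i$.

*The induction.* At the beginning of stage $j$ we have a compactly supported diffeomorphism $u$, a smooth positive $\rho$ equal to $\rho_0$ outside $\mathcal K^{j-1}$, and a smooth field $S$ as above. They satisfy

$$
L_{\rho H^{-1}}u=0,\qquad H=I+\sum_{i\ge j}\psi_i^2\,(I_S-I).
$$

For $j=1$ this holds with $(u,\rho,S)=(\mathrm{id},\rho_0,0)$, because $A$ is conserved.

By Lemma A.1, write $\psi_j^2(I_S-I)=\sum_{l=1}^ma_l^2\xi_l\xi_l^{\mathrm T}$. Keep these terms fixed during the stage, and define

$$
H_l(S)=I+\sum_{i>j}\psi_i^2\,(I_S-I)+\sum_{l'>l}a_{l'}^2\xi_{l'}\xi_{l'}^{\mathrm T}\qquad(l=0,\dots,m).
$$

Before step $l$ of the stage, the coefficient matrix of the equation is $\rho H_{l-1}(S)^{-1}$. Apply Lemma A.3 with $H=H_l(S)$, $a=a_l$, $\xi=\xi_l$ and $\mathcal K=\mathcal K^j$. The new coefficient matrix is

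$$
\rho_\varepsilon H_l(S)^{-1}+S_\varepsilon=\rho_\varepsilon H_l(S+S_\varepsilon)^{-1}.
$$

Indeed, $S_\varepsilon=0$ on $\mathcal K^j$, and outside $\mathcal K^j$ both sides equal $A+S+S_\varepsilon$. Replace $(u,\rho,S)$ by $(u_\varepsilon,\rho_\varepsilon,S+S_\varepsilon)$. After $m$ steps we are at the beginning of stage $j+1$.

*Choice of the scales.* Number the steps of all stages consecutively by $\nu=1,2,\dots$. At step $\nu$, take $\varepsilon$ so small that the following hold.

1. $-2^{-\nu-1}E\le S_\varepsilon\le2^{-\nu-1}E$.
2. The increment $u_\varepsilon-u$ satisfies (3) with $2^{-\nu}\delta$ and $2^{-\nu}\omega$ in place of $\delta$ and $\omega$.
3. For each $\zeta\in\mathcal F$, the integrals of $\zeta\rho$ and of $\zeta\rho H^{-1}Du^{\mathrm T}$ each change by at most $2^{-\nu-1}\gamma$, where $\rho H^{-1}$ denotes the current coefficient matrix.
4. Outside $\operatorname{supp}a$, we have $\|Du_\varepsilon-Du\|\le2^{-\nu}$ and $\det Du_\varepsilon\ge(1-2^{-\nu})\det Du$.

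Lemma A.3 makes all four possible. For the modulus of continuity in condition 2, part (a) and convexity bound the variation of $u_\varepsilon-u$ between $\theta$ and $\theta'$ by

$$
C\min(\varepsilon,|\theta-\theta'|)\le C\,\omega(|\theta-\theta'|)\sup_{0<x\le\varepsilon}\frac{x}{\omega(x)},
$$

and the supremum tends to zero. Condition 1 keeps $S$ between $-E/2$ and $E/2$, so the induction continues.

*The limit.* By condition 2, the maps converge to a map $u$ satisfying (3). A relatively compact open subset of $\Theta$ meets only finitely many of the sets $\operatorname{supp}\psi_j$. After finitely many stages, therefore, $H=I$ on this subset and $\rho$ no longer changes there. This defines a smooth positive $\rho$ on $\Theta$.

By condition 4, the maps converge locally in $C^1$ and $\det Du>0$. Hence $u$ is a weak solution of $L_{\rho G}u=0$, and it is smooth by elliptic regularity. The bound on $\delta$ shows that $u$ maps $\Theta$ into itself and is proper. So $u$ is a diffeomorphism of $\Theta$. Condition 3 gives (5).

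At any given point, at most $N=2d(d+1)$ steps have $a\neq0$. In each of them $\lambda$ is an eigenvalue of $H_l^{-1}H_{l-1}$, and $I\le H_l\le H_{l-1}\le2\kappa I$ by (A.8). Thus $\lambda\le2\kappa$, and (A.4) gives (4). This proves Proposition 1.

For Theorem 1, take $E$ from Section A.2. The inequality $E^{1/2}IE^{1/2}\le\operatorname{tr}(IE)\,\mathbf 1$ is equivalent to

$$
E\le\operatorname{tr}(IE)\,G.\tag{A.9}
$$

Proposition 1 therefore applies with $A=E$ and $\rho_0=2\operatorname{tr}(IE)$. Corollary 1 follows by Lemma 1. ∎

### A.5. Proof of Theorem 2

Translate so that $\theta_0=0$, and let $R$ be the radius of $B$. Suppose that harmonic pairs $(u_k,\rho_k)$ satisfy $Du_k\to\mathbf 1$ uniformly on $B$. Put $M_k=G\,Du_k^{\mathrm T}$, so that $M_k\to G$ uniformly on $B$.

We first show that the mass of $\rho_k$ cannot escape to $\partial B$. The argument resembles the doubling estimate of Fabes and Stroock (1984). Let $g=R^2-|\theta|^2$ and let $m\ge2$ be an integer. Multiply the equation for the $r$th component of $u_k$ by $\theta_rg^m$, integrate by parts over $B$, and sum over $r$. This gives

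$$
\int_B\rho_k\,g^{m-1}\big\{2m\,\theta^{\mathrm T}M_k\theta-g\,(\operatorname{tr}M_k-\tau^{\mathrm T}M_k\theta)\big\}\,d\theta=0.
$$

For large $k$, the expression in braces is at least $2mc_0|\theta|^2-C$, where $c_0,C>0$ do not depend on $k$ or $m$. Fix $m$ with $mc_0R^2\ge4C$, and let $B'=\{|\theta|\le R/2\}$. The expression is then at least $C$ on $B\setminus B'$ and at least $-C$ on $B'$. Hence

$$
\int_{B\setminus B'}\rho_k\,g^{m-1}\,d\theta\le\int_{B'}\rho_k\,g^{m-1}\,d\theta.
$$

Rescale $\rho_k$ so that $\int_{B'}\rho_k\,d\theta=1$. The sequence is then bounded in $L^1_{\mathrm{loc}}(B)$. A subsequence converges vaguely on $B$ to a measure $\mu$, and $\mu(B')\ge1$ because $B'$ is compact.

Along this subsequence $\rho_kM_k\rightharpoonup\mu G$, so $\operatorname{div}(\mu G)+\mu G\tau=0$ in distributions. By (A.1), $\nabla\mu=(\phi-\tau)\mu$. This equation raises local Sobolev regularity by one derivative at a time, so $\mu$ is a smooth function. It solves a homogeneous linear equation along each segment in $B$ and is not identically zero. It is therefore positive on $B$. Thus $\phi-\tau=\nabla\log\mu$, which contradicts the failure of (2) at the origin. ∎

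### A.6. Proof of Theorem 3

We use the standard energy argument of homogenization theory.

**Lemma A.4.** *Let $(u_k,\rho_k)$ be harmonic pairs with $u_k\to\mathrm{id}$ locally uniformly and $\rho_k\rightharpoonup\rho_0$. Put $F_k=\rho_kG\,Du_k^{\mathrm T}$ and $W_k=\rho_kDu_k\,G\,Du_k^{\mathrm T}$. Then $F_k$ and $W_k$ are bounded in $L^1_{\mathrm{loc}}$, and*

$$
W_k-F_k\rightharpoonup0,\qquad\rho_kQ_{u_k}+F_k\rightharpoonup\rho_0G.
$$

*Proof.* Let $v_k=u_k-\mathrm{id}$ and $\zeta\in C_c^\infty(\Theta)$. Testing the equation for $u_{k,r}$ against $\zeta^2v_{k,s}$ gives

$$
\int\zeta^2(W_k-F_k)_{sr}\,d\theta=\int\zeta\,v_{k,s}\,\rho_k\,(\zeta\tau-2\nabla\zeta)^{\mathrm T}G\,\nabla u_{k,r}\,d\theta.\tag{A.10}
$$

Put $y_{k,r}=\{\int\zeta^2(W_k)_{rr}\,d\theta\}^{1/2}$. The $\rho_k$ are bounded in $L^1_{\mathrm{loc}}$. By the Cauchy–Schwarz inequality, the right-hand side of (A.10) is $o(1)\,y_{k,r}$, and $\int\zeta^2|(F_k)_{sr}|\,d\theta\le Cy_{k,r}$.

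Taking $s=r$ gives $y_{k,r}^2\le\{C+o(1)\}y_{k,r}$. This proves the boundedness, and shows that (A.10) tends to zero. Every smooth test function is a difference of two functions of the form $\zeta^2$, so $W_k-F_k\rightharpoonup0$. The last claim follows from the identity $\rho_kQ_{u_k}+F_k=\rho_kG+(W_k-F_k)^{\mathrm T}$. ∎

Assume (i). By Lemma A.4, both $F_k$ and $W_k$ converge vaguely to $\rho_0(G-Q)$. Since $W_k\ge0$ and $Q_{u_k}\ge0$, we obtain $0\le Q\le G$. The weak equations $\int(\nabla\zeta-\zeta\tau)^{\mathrm T}F_k\,d\theta=0$ pass to the limit, so $\rho_0(G-Q)$ is conserved.

Assume (ii), and put $A=\rho_0(G-Q)$. Take $E$ from Section A.2. By (A.9), the triple

$$
E/k,\qquad A+E/k,\qquad\rho_0+2\operatorname{tr}(IE)/k
$$

satisfies the hypothesis of Proposition 1. Fix a countable family in $C_c(\Theta)$ that, for each set in a compact exhaustion of $\Theta$, contains a nonnegative cutoff equal to one on that set and a uniformly dense subset of the functions supported in it. Apply Proposition 1 with $\delta=\gamma=1/k$ and with $\mathcal F$ consisting of the first $k$ members of this family.

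The resulting pairs satisfy $u_k\to\mathrm{id}$ and $\rho_k\rightharpoonup\rho_0$. By (5) and the boundedness in Lemma A.4, $F_k\rightharpoonup A$. Hence $\rho_kQ_{u_k}\rightharpoonup\rho_0G-A=\rho_0Q$. This proves (i), and the case $\tau=0$, $Q=G$ gives Corollary 2. ∎

It remains to justify the claim about oscillation in Remark 1. If $\rho_k\to\rho_0$ locally uniformly, the bound on $W_k$ makes $Du_k$ bounded in $L^2_{\mathrm{loc}}$. Then $Du_k$ converges weakly to $\mathbf 1$, and $F_k\rightharpoonup\rho_0G$. So $\rho_0G$ is conserved, and (2) holds everywhere.
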